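# Near-Optimal De-anonymization of Arbitrary Graphs From Gaussian Input–Output Graph Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—In graph-signal-to-graph matching (GS2GM), an attacker identifies the nodes of a hidden $N$-node network by comparing filtered signals with a reference graph. The existing guarantee needs spectral gaps and, for dense filters, on the order of $N$ signals. This paper treats arbitrary undirected weighted graphs when the attacker knows the filter, observes white Gaussian excitations, and sees the outputs in Gaussian noise of variance $\nu^2$. We prove that $M\ge C\ln^2N$ signals reveal as much information as a noisy observation of all $N^2$ entries of the filter matrix at signal-to-noise ratio $M/\nu^2$. This holds for every prior, up to an absolute constant factor in that ratio and an error of $1/N$ nats. Consequently, the number of signals needed to identify the filter matrix lies between $0.8\nu^2\lambda$ and $C(\nu^2\lambda+\ln^2N)$, where $\lambda$ is an explicit counting parameter of the graph and filter. For the Laplacian filter, $O(\nu^2\ln N+\ln^2N)$ signals de-anonymize every unweighted graph up to its automorphisms. If the excitations are hidden, some graphs need $\Omega(N^2\ln N)$ signals. Extensions cover references with few errors per node and unknown polynomial filters with an identifiability margin. The results are information-theoretic, and the attacks use exhaustive search.**

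***Index terms*—** Graph matching, network de-anonymization, graph signal processing, sample complexity, channel comparison.

## I. Introduction

Network operators often withhold their topology while releasing measurements taken on it. A utility, for example, may share voltage and current records from which the bus names have been removed. The case for this practice is that a few measurements, each a vector of length $N$, should say much less than the $N\times N$ matrix behind them. We show that this reasoning fails against a computationally unbounded attacker who holds a reference graph and sees Gaussian inputs and their outputs under a known filter.

### A. Related Work

De-anonymization from a released topology was demonstrated by Narayanan and Shmatikov [2] and modeled as graph matching by Pedarsani and Grossglauser [3]. Sharp thresholds are known for correlated random graphs [4], [5]. Liu, Scaglione, and Wai [6] matched two unknown graphs through their signals. Han, Rigollet, and Stepaniants [7] found minimax rates for the related problem of covariance alignment.

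Liu, Scaglione, and Peisert [1] introduced GS2GM and asked how many signals de-anonymize an arbitrary fixed graph. With known excitations, their method estimates the filter matrix and then aligns eigenvectors. Their sufficient sample size grows from order $\ln N$ for sparse filters to order $N$ for dense ones [1, Table I]. The guarantee requires separated leading eigenvalues, a known frequency ordering, a positive matching margin, and small noise. In return, the method runs in polynomial time and does not need the filter coefficients.

Recovery from matrix–vector products has also been studied without a reference graph, notably for sparse graphs [8] and fixed sparsity patterns [9]. Amsel *et al.* [10] approximate a matrix from any finite family $\mathcal F$ using $\widetilde O(\sqrt{\ln|\mathcal F|})$ adaptive noiseless products. For the relabelings of a graph this bound is $\widetilde O(\sqrt N)$. Closest in spirit to our work, Montealegre *et al.* [11] reconstruct graphs from any hereditary class of size $2^{O(N\ln N)}$ using $O(\ln N)$ bits per node. Their argument uses a noiseless, independently chosen fingerprint for each row. Graph signals are noisy, and all rows share the same excitation.

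### B. Our Contributions

Our upper bounds assume observed white Gaussian excitations and Gaussian noise.

- We compare GS2GM with graph matching from a noisy copy of the entire filter matrix. For every graph, known filter, and prior, the two leak the same information once $M\ge C\ln^2N$, up to a constant factor in signal-to-noise ratio (SNR) and a vanishing error (Theorem 1).
- We determine the sample complexity of each graph and known filter up to a constant factor and an additive $O(\ln^2N)$ (Theorem 2). No sparsity, spectral gap, or asymmetry is assumed. For unweighted Laplacians at constant noise, $O(\ln^2N)$ signals suffice at every density.
- We extend the attack to unweighted references with at most $q$ errors per node under the Laplacian filter, and to unknown polynomial filters with a positive identifiability margin.
- We show that the additive term cannot be reduced below order $\ln N/\ln\ln N$, and that hiding the excitations can raise the sample complexity to $\Omega(N^2\ln N)$.

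The proof uses three known tools: column selection [12], [13], an information inequality for posterior samples [14], and the tensorization of the "more capable" ordering of channels [15]. The new step is Proposition 1, which shows that a short hint turns a good fit on the observed signals into a good fit on the whole matrix.

### C. Organization and Notations

Sections II and III give the model and the problems. Section IV presents the comparison theorem, Section V derives sample complexities, Section VI gives limits, and Section VII concludes. The main proofs are in the appendices.

We write $[N]=\{1,\dots,N\}$ and assume $N\ge3$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the spectral or Euclidean norm. Entropy $\mathrm{Ent}(\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are in nats. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

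## II. System Model

### A. Graph Signal Model

Let $L$ be the Laplacian of the reference graph, and let $H=h(L)$ for a real polynomial $h$. For an index map $\pi$, define $H^\pi$ by $(H^\pi)_{ij}=H_{\pi(i)\pi(j)}$. The hidden graph has Laplacian $L^\pi$ for an unknown permutation $\pi$, so its filter matrix is $A=H^\pi$. The attacker observes pairs $D_j=(x_j,z_j)$, where

$$z_j=Ax_j+\nu w_j,\qquad j=1,\dots,M. \tag{1}$$

The vectors $x_j,w_j\sim\mathcal N(0,\mathbf I_N)$ are independent of each other and of $A$, and $\nu>0$. We write $D^M=(D_1,\dots,D_M)$. This is the known-excitation model of [1, Problem 2] with Gaussian inputs. The choice $H=L$ is the real-valued form of the voltage–current model in [1, Example 2].

### B. Candidate Sets

We prove the main theorems in a more general setting.

**Assumption 1.** The attacker knows a set $\mathcal F$ that contains $A$, with $|\mathcal F|\ge2$. There is a real symmetric $N_0\times N_0$ matrix $H$, with $N_0\ge N$, such that every member of $\mathcal F$ equals $H^\pi$ for some map $\pi:[N]\to[N_0]$.

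Put $\kappa=\ln N_0$, so that $\ln|\mathcal F|\le N\kappa$. The entries of $H$ are unrestricted.

**Example 1** (Known filter)**.** Here $N_0=N$, and $\mathcal F$ is the orbit $\mathcal O(H)=\{H^\pi:\pi\text{ a permutation}\}$.

**Example 2** (Finitely many filters)**.** If $h$ is one of $J$ known polynomials, place the $J$ matrices $h(L)$ on the block diagonal of $H$. Then $\kappa=\ln(NJ)$.

### C. Impact of Graph Symmetry

Permutations that give the same matrix $A$ give identically distributed data, so identifying $A$ is the most an attacker can achieve. If $h$ is known and injective on the spectrum of $L$, then $A$ determines $L^\pi$. It therefore determines $\pi$ up to an automorphism, and identifies every node that all automorphisms fix.

## III. Problem Statement

Our benchmark is an attacker who sees the whole matrix in noise.

**Definition 1.** A *snapshot* at SNR $s$ is $Y_s=\sqrt s\,A+W$, where $W$ has $N^2$ independent standard Gaussian entries and is independent of everything else.

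Identifying $A\in\mathcal O(H)$ from a snapshot is ordinary noisy graph matching.

**Problem 1.** For an arbitrary prior on $\mathcal F$, compare $\mathrm{Ent}(A\mid D^M)$ with $\mathrm{Ent}(A\mid Y_s)$.

**Problem 2.** Find $M^\star(\mathcal F,\nu)$, the least $M$ for which some estimator recovers every $A\in\mathcal F$ from $D^M$ with probability at least $0.9$.

The answer to Problem 2 involves the number of candidates that can lie close to one candidate.

**Definition 2.** The *crowding rate* of $\mathcal F$ is

$$\lambda(\mathcal F)=\max_{A\in\mathcal F}\ \max_{t>0}\ \frac1t\ln\big|\{A'\in\mathcal F:\|A'-A\|_F^2\le t\}\big|. \tag{2}$$

## IV. Graph Signals Versus Snapshots

### A. Overview

If two candidates differ by $\Delta$, the Bhattacharyya coefficient between their laws for one pair is

$$\mathbb E\,e^{-\|\Delta x\|_2^2/(8\nu^2)}=\det\big(\mathbf I+\Delta^2/(4\nu^2)\big)^{-1/2}. \tag{3}$$

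A union bound based on (3) handles low-rank differences poorly. For example, the Laplacian of two disjoint cliques of size $N/2$ has $2^{N-o(N)}$ relabelings, and any two differ by a matrix of rank two. At $\nu=1$, the union bound gives nothing until $M$ is of order $N/\ln N$.

We argue instead in three steps. Let $g$ be the information carried by one pair.

- **Localization.** A posterior sample $A_0$ differs from $A$ by a matrix of effective rank $O(g)$ on average.
- **A short hint.** Take $m\ge100\kappa$ further pairs. Reveal the labels of $O(g)$ suitable nodes, together with a few rounded measurements. This costs about $O(mg)$ nats and leaves a mean squared error of $O(\nu^2g)$ on the entire matrix.
- **Channel comparison.** It follows that $2m$ pairs carry a constant fraction of the information in a snapshot at SNR $m/\nu^2$. Since this holds for every prior, it can be applied to successive blocks of signals.

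The hint appears only in the analysis. The attacker receives no seeds.

### B. Information Leakage Analysis

**Theorem 1.** Let (1) and Assumption 1 hold, and let $A$ have any distribution on $\mathcal F$. For $\delta\in(0,1/2]$, put $u=\ln(2N\kappa/\delta)$. If $M\ge C(\kappa+u)u$, then

$$\mathrm{Ent}(A\mid Y_{M/\nu^2})\ \le\ \mathrm{Ent}(A\mid D^M)\ \le\ \mathrm{Ent}(A\mid Y_{cM/\nu^2})+\delta. \tag{4}$$

*Proof.* See Appendix A. □

For a known filter and $\delta=1/N$, the condition reads $M\ge C\ln^2N$. The attacker may then probe only $O(\ln^2N)$ of the $N$ input directions, yet loses only a constant factor in SNR against one who probes them all. Because the prior is arbitrary, (4) also holds given side information that is independent of the excitations and noise.

The main step is the following bound on what a snapshot can add to a block of signals.

**Proposition 1.** Let (1) and Assumption 1 hold. For every distribution on $\mathcal F$ and every integer $m\ge100\kappa$,

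$$I(A;Y_{m/\nu^2}\mid D^{m+1})\le C_1\,m\,I(A;D_1)+2e^{-m}, \tag{5}$$

where $C_1$ is an absolute constant.

*Proof.* See Appendix B. □

## V. Sample Complexity of De-anonymization

### A. Known Candidate Set

**Theorem 2.** Let (1) and Assumption 1 hold, and write $\lambda=\lambda(\mathcal F)$. Then

$$0.8\,\nu^2\lambda\ \le\ M^\star(\mathcal F,\nu)\ \le\ C\big(\nu^2\lambda+\kappa\ln(N\kappa)\big). \tag{6}$$

More generally, with $\delta$ and $u$ as in Theorem 1, worst-case error at most $\delta$ is achievable when $M\ge C\big(\nu^2\lambda\ln(1/\delta)+(\kappa+u)u\big)$. For $\mathcal F=\mathcal O(H)$, these upper bounds are attained by least squares over permutations:

$$\widehat\pi\in\arg\min_\sigma\sum_{j=1}^M\|z_j-H^\sigma x_j\|_2^2. \tag{7}$$

*Proof.* See Appendix C. □

Thus $M^\star=\Theta(\nu^2\lambda)$, with absolute constants, for every graph and known filter satisfying $\nu^2\lambda\ge\ln^2N$. In all other cases $O(\ln^2N)$ signals suffice. For unweighted graphs, the crowding rate has a simple bound.

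**Corollary 1.** Let $L$ be the Laplacian of any unweighted graph. Suppose $h$ is known and, for some $a>0$, satisfies $|h(\gamma)-h(\gamma')|\ge a|\gamma-\gamma'|$ for all eigenvalues $\gamma,\gamma'$ of $L$. Under (1), the estimator (7) recovers $\pi$ up to an automorphism with probability at least $0.9$ when

$$M\ge C\big(\nu^2a^{-2}\ln N+\ln^2N\big).$$

*Proof.* Laplacians at squared distance at most $t$ differ in at most $t/2$ edges. A ball of that squared radius therefore contains at most $(1+\binom N2)^{t/2}\le N^t$ of them. Hence every set of unweighted Laplacians has $\lambda\le\ln N$.

Let $L'$ be a relabeling of $L$, and let $v_k$ and $v'_k$ be orthonormal eigenvectors of $L$ and $L'$ with eigenvalues $\gamma_k$. Then

$$\|h(L)-h(L')\|_F^2=\sum_{k,l}\big(h(\gamma_k)-h(\gamma_l)\big)^2(v_k^Tv'_l)^2\ge a^2\|L-L'\|_F^2.$$

So $\lambda(\mathcal O(H))\le a^{-2}\ln N$, and Theorem 2 applies. If the orbit is a single matrix, there is nothing to prove. □

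Repeated eigenvalues are allowed, and the Laplacian filter has $a=1$.

*Remark 1* (Temporal correlation). Suppose the excitation matrix is $GR^{1/2}$, where $G$ is an $N\times M$ standard Gaussian matrix and $R$ is a known covariance with $J$ eigenvalues at least $\rho>0$. Rotating the data into the eigenbasis of $R$, rescaling, and adding noise produces $J$ independent pairs with noise variance $\nu^2/\rho$. The upper bounds then hold with $(J,\nu^2/\rho)$ in place of $(M,\nu^2)$.

### B. Inexact Reference Graphs

**Corollary 2.** Suppose the hidden graph is obtained from a relabeled unweighted reference by inserting or deleting at most $q\le N$ edges at each node, with $q$ known. Let $A$ in (1) be its Laplacian. Then $C(\nu^2\ln N+(q+1)\ln^2N)$ signals recover $A$ with probability at least $0.9$.

*Proof.* We encode the changes in node labels, as in adjacency labeling schemes [16]. Index $H$ by quadruples $(i,v,J,d)$. Here $i$ is a hidden node, $v$ is a reference node, $J\subset[N]$ lists at most $q$ changed neighbors, and $d<N$ is a degree.

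Set the diagonal entry to $d$. Between distinct indices $(i,v,J,d)$ and $(i',v',J',d')$, put $-1$ if exactly one of the following holds, and $0$ otherwise:

- $vv'$ is an edge of the reference;
- $i'\in J$ and $i\in J'$.

Every candidate has the form $H^\pi$, and $N_0\le N^3(N+1)^q$. Apply Theorem 2 with $\lambda\le\ln N$. □

The attacker then holds the exact anonymized topology, as if it had been published.

### C. Unknown Filters

Example 2 covers finite sets of filters. For real coefficients, let $\mathcal H$ be a known set of polynomials $h'$ of degree less than $T$ with $\|h'(L)\|_F\le\Lambda$. A known frequency ordering, as assumed in [1], can be imposed through $\mathcal H$. For the true filter $h\in\mathcal H$ and $H=h(L)$, define the margin

$$\beta=\inf\{\|h'(L)^\sigma-H\|_F:\ h'\in\mathcal H,\ \sigma\text{ a permutation},\ L^\sigma\ne L\}.$$

**Proposition 2.** Let (1) hold and suppose $0<\beta<\infty$. There is an estimator, not depending on $h$, that recovers $\pi$ up to an automorphism with probability at least $0.9$ when

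$$M\ge C\left[\nu^2\lambda(\mathcal O(H))+\ln^2N+T\Big(1+\frac{\nu^2}{\beta^2}\Big)\ln\Big(2+\frac{\Lambda\sqrt M}{\nu}\Big)\right]. \tag{8}$$

Conversely, an estimator with this success probability for all filters in $\mathcal H$ and all $\pi$ needs $M\ge\nu^2\max\{0.8\,\lambda(\mathcal O(H)),\,2/\beta^2\}$.

*Proof.* See Appendix D. □

## VI. Limits of the Attack

**Proposition 3.** Let $H=L$ and $N\ge20$.

i. For the path graph, $M^\star(\mathcal O(L),\nu)\ge c\ln N/\ln(1+6/\nu^2)$.

ii. For the complement of the path and any $\nu>0$, an attacker who sees only $z_1,\dots,z_M$ needs $M\ge cN^2\ln N$ to recover every $A\in\mathcal O(L)$ with probability $0.9$.

*Proof.* See Appendix E. □

Part i gives $M^\star\ge c\nu^2\ln N$, so the noise term in Corollary 1 is optimal for the Laplacian filter. At $\nu^2=1/\ln N$, it gives $M^\star\ge c\ln N/\ln\ln N$ although $\nu^2\lambda\le1$. An additive term in (6) is therefore necessary.

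Part ii shows how much the excitations matter. At constant noise, releasing them lowers the requirement for the same graph from $\Omega(N^2\ln N)$ to $O(\ln^2N)$.

## VII. Conclusions

With a known filter and observed Gaussian excitations, releasing $C\ln^2N$ or more graph signals leaks as much as releasing a noisy copy of the filter matrix, up to a constant factor in SNR. Beyond that sample size, the protection against exact recovery is determined by the noise level and the crowding rate.

Two questions remain open. The best additive term for a known filter lies between orders $\ln N/\ln\ln N$ and $\ln^2N$. We also give no efficient algorithm. A polynomial-time attack for all graphs would give a randomized polynomial-time algorithm for graph isomorphism, since anyone holding both graphs can simulate the signals.

## Appendix A: Proof of Theorem 1

Dividing $H$ and the outputs by $\nu$, we may take $\nu=1$.

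*Left inequality.* Let $v$ be a finitely supported random vector and $w$ an independent standard Gaussian vector. Then $I(v;Gv+w)$ depends on the fixed matrix $G$ only through $G^TG$, and is concave in $G^TG$ [17]. Take $v=\mathrm{vec}(A)$ and $G=X^T\otimes\mathbf I$, where $X=[x_1,\dots,x_M]$. Since $\mathbb E\,G^TG=M\mathbf I$, Jensen's inequality gives $I(A;D^M)\le I(A;Y_M)$.

*One block.* Let $m\ge100\kappa$. The pairs are i.i.d. given $A$, so $I(A;D_j\mid D^{j-1})$ is nonincreasing in $j$. Apply Proposition 1 to the posterior given $D^{m-1}$ and average:

$$I(A;Y_m\mid D^{2m})\le C_1m\,I(A;D_m\mid D^{m-1})+2e^{-m}\le C_1I(A;D^m)+2e^{-m}.$$

Also $I(A;Y_m)\le I(A;D^{2m})+I(A;Y_m\mid D^{2m})$. Put $\theta=1/(1+C_1)$. Let $\widetilde Y$ equal $Y_m$ with probability $\theta$ and an erasure symbol otherwise, with the erasure decided independently. For every prior,

$$I(A;\widetilde Y)=\theta\,I(A;Y_m)\le I(A;D^{2m})+2e^{-m}. \tag{9}$$

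*Many blocks.* Take $n$ conditionally independent copies of $\widetilde Y$ and replace them one at a time by fresh blocks of $2m$ pairs. At each replacement, apply (9) to the posterior given the other $n-1$ observations. This yields

$$\mathrm{Ent}(A\mid D^{2mn})\le\mathrm{Ent}(A\mid\widetilde Y_1,\dots,\widetilde Y_n)+2ne^{-m}.$$

Any $j$ unerased copies are together equivalent to $Y_{jm}$. By the Chernoff bound, at least $\theta n/2$ copies are unerased except with probability at most $e^{-\theta n/8}$. Hence

$$\mathrm{Ent}(A\mid D^{2mn})\le\mathrm{Ent}(A\mid Y_{\theta nm/2})+N\kappa e^{-\theta n/8}+2ne^{-m}.$$

Choose $n=\lceil8u/\theta\rceil$ and $m=\lfloor M/(2n)\rfloor$. The middle term is at most $\delta/2$. If the constant in the hypothesis is large enough, then $m\ge100\kappa$ and the last term is at most $\delta/2$. Finally, $M/4\le nm\le M/2$, which gives (4) with $c=\theta/8$. □

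## Appendix B: Proof of Proposition 1

Take $\nu=1$ and index the $m+1$ pairs as $D_0,\dots,D_m$. Put $g=I(A;D_0)$ and $X=[x_1,\dots,x_m]$. Draw $A_0$ from the posterior given $D_0$, using fresh randomness. Then $X$ is independent of $(A,A_0)$.

For any matrix $U$, define $\ell(U)=\ln\det(\mathbf I+U^TU)=\ln\det(\mathbf I+UU^T)$. We use three rules:

$$\ell(U)\le\|U\|_F^2,\qquad \ell(U+V)\le2\ell(U)+2\ell(V),\qquad \ell(UV)\le\ell(U)+\ell(V). \tag{10}$$

The first follows from $\ln(1+t)\le t$. The second follows from $(U+V)^T(U+V)\preceq2U^TU+2V^TV$ and the subadditivity of $\ln\det(\mathbf I+\cdot)$ on positive semidefinite matrices. For the third, put $P=\mathbf I+U^TU$. Then

$$e^{\ell(UV)}\le\det(\mathbf I+V^TPV)=\det P\,\det(P^{-1}+VV^T)\le\det P\,\det(\mathbf I+VV^T).$$

### A. Localization

The first lemma uses the change-of-measure method of [14].

**Lemma 1.** We have $\mathbb E\,\ell(A-A_0)\le8g$ and $\mathbb E\|(A-A_0)x_0\|_2^2\le8g$.

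*Proof.* Let $\mathbb P$ be the law of $(A,D_0,A_0)$. Let $\mathbb Q$ be the law in which $A_0$ is instead an independent draw from the prior. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=I(A_0;D_0)=g$.

Write $p_A$ for the density of $D_0$ given $A$, and put $B=A-A_0$. Let $\phi$ be either $\frac12\ln\det(\mathbf I+B^2/4)$ or $\|Bx_0\|_2^2/8$, and set

$$f=\phi+\tfrac12\ln\frac{p_{A_0}(D_0)}{p_A(D_0)}.$$

Under $\mathbb Q$, the mean of $\sqrt{p_{A_0}/p_A}$ given $(A,A_0,x_0)$ is $e^{-\|Bx_0\|_2^2/8}$. Together with (3), this gives $\mathbb E_{\mathbb Q}e^f=1$ for both choices of $\phi$. The Donsker–Varadhan inequality gives $\mathbb E_{\mathbb P}f\le g$.

Under $\mathbb P$, the matrices $A$ and $A_0$ are exchangeable given $D_0$, so the log-likelihood ratio has mean zero. Thus $\mathbb E\phi\le g$. Finish with $\ln(1+t)\le4\ln(1+t/4)$. □

### B. Selecting Nodes

A *sampler* is a matrix whose columns are $\sqrt{s_i}\,e_i$ for distinct nodes $i\in[N]$ and integers $1\le s_i\le15N$, where $e_i$ is the $i$-th coordinate vector.

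**Lemma 2.** Let $B$ be symmetric with $\|B\|_2>1$, and put $r=\ell(B)$. For $a=1,2,3$, there are samplers $S_a$ with $k_a\lesssim r$ columns and $k_a\times N$ matrices $\Gamma_a$ with $\|\Gamma_a\|_2\le1$ such that the following holds. With

$$E_a=B-BS_a\Gamma_a,\qquad K_a=S_{a+1}^TBS_a,$$

we have, for $a=1,2$:

i. $BS_a=\Gamma_{a+1}^TK_a$;

ii. $\|E_a\|_F^2\lesssim r$ and $\|S_2^TE_1\|_F^2\lesssim r$;

iii. $\ell(K_a)\lesssim r$.

*Proof.* We use the following case of [13, Lemma 3.6], which builds on [12]. Suppose $\sum_{i=1}^Nv_iv_i^T=\mathbf I_q$, $4q\le N$, and $b_1,\dots,b_N\ge0$. Then there are weights $t_i\ge0$, at most $4q$ of them nonzero, with

$$\sum_it_iv_iv_i^T\succeq\tfrac14\mathbf I_q,\qquad\sum_it_ib_i\le\sum_ib_i.$$

When $4q>N$, the weights $t_i=1$ have the same properties.

Let $\Pi=VV^T$ be an orthogonal projector of rank $q\ge1$, where $V$ has orthonormal columns. Let $F$ be any matrix with $N$ columns. Apply the cited result to the rows of $V$, with

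$$b_i=\frac{\Pi_{ii}}q+\frac{\|Fe_i\|_2^2}{\|F\|_F^2}+\frac1N,$$

omitting the middle term if $F=0$. The integers $s_i=\lceil4t_i\rceil$ satisfy $\sum_is_ib_i\le15$. The nonzero ones define a sampler $S$ with at most $4q$ columns and $V^TSS^TV\succeq\mathbf I_q$. With $\Gamma=(V^TS)^+V^T$, where $+$ denotes the pseudoinverse, we obtain

$$\Pi S\Gamma=\Pi,\quad\|\Gamma\|_2\le1,\quad\|\Pi S\|_F^2\le15q,\quad\|FS\|_F^2\le15\|F\|_F^2. \tag{11}$$

Now let $\Pi_1$ project onto the eigenspaces of $B$ with eigenvalues of modulus greater than one, and put $B_\circ=B(\mathbf I-\Pi_1)$. Since $\ln(1+t)\ge\min(1,t)\ln2$,

$$\mathrm{rank}\,\Pi_1+\|B_\circ\|_F^2\le2r.$$

Set $E_0=0$. For $a=1,2,3$ in turn, obtain $(S_a,\Gamma_a)$ from (11), taking $\Pi=\Pi_a$ and letting $F$ be $B_\circ$ stacked above $E_{a-1}^T$. Then let $\Pi_{a+1}$ project onto $\mathrm{range}(\Pi_1)+\mathrm{range}(BS_a)$. All ranks and all $k_a$ are $O(r)$.

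For i, transpose the first identity in (11) to get $\Gamma_{a+1}^TS_{a+1}^T\Pi_{a+1}=\Pi_{a+1}$, and multiply on the right by $BS_a$.

For ii, note that $\Pi_1=\Pi_1\Pi_a$, so $\Pi_1S_a\Gamma_a=\Pi_1$. Hence $E_a=B_\circ-B_\circ S_a\Gamma_a$. By (11),

$$\|B_\circ S_a\|_F^2+\|S_a^TE_{a-1}\|_F^2\le15\big(\|B_\circ\|_F^2+\|E_{a-1}\|_F^2\big).$$

Induction on $a$ shows that both terms on the left, and $\|E_a\|_F^2$, are $O(r)$.

For iii, write $K_a=(\Pi_{a+1}S_{a+1})^T(B\Pi_1S_a+B_\circ S_a)$. By (10),

$$\ell(K_a)\le\|\Pi_{a+1}S_{a+1}\|_F^2+2r+2\|\Pi_1S_a\|_F^2+2\|B_\circ S_a\|_F^2\lesssim r.\qquad\square$$

### C. The Hint

For each $A\in\mathcal F$, fix a map $\pi_A$ with $A=H^{\pi_A}$. Put $B=A-A_0$ and $r=\ell(B)$. For each possible $B$ with $\|B\|_2>1$, fix one choice of the objects in Lemma 2.

For $v,v'\in[N_0]$, let $d_{vv'}$ be the row vector whose $j$-th entry is $H_{v,\pi_A(j)}-H_{v',\pi_A(j)}$. When $\|B\|_2>1$, call $X$ *regular* for $(A,A_0)$ if

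$$\|d_{vv'}S_a\Gamma_aX\|_2^2\ge\frac m2\|d_{vv'}S_a\Gamma_a\|_2^2\quad\text{for all }v,v'\text{ and }a=1,2. \tag{12}$$

Since $\Pr(\chi_m^2<m/2)\le e^{-m/16}$, this fails with probability at most $2N_0^2e^{-m/16}$ given $(A,A_0)$.

The hint $\Xi=\Xi(A,A_0,X)$ records one of three types and the following content.

- **Type 0**, if $\|B\|_2\le1$. Nothing more is recorded.
- **Type 1**, if $\|B\|_2>1$ and $X$ is regular. Record $S_1,S_2,S_3$ and the values of $\pi_A$ on their nodes. Together with $A_0$, these determine $K_1$ and $K_2$. Let $U_a$ be a full orthogonal matrix of left singular vectors of $K_a$, chosen as a function of $K_a$. Record also the entrywise floor of $U_a^TK_a\Gamma_aX$ for $a=1,2$.
- **Type 2**, otherwise. Record $A$.

**Lemma 3.** We have $\mathrm{Ent}(\Xi\mid A_0)\le Cmg+2e^{-m}$.

*Proof.* Entropy is at most the expected negative log-probability under any coding distribution. We specify such a distribution given $A_0$.

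Assign the three types the probabilities $1-e^{-m}$, $e^{-m}/2$, and $e^{-m}/2$. Type 0 costs at most $2e^{-m}$. Now fix $(A,A_0)$ with $\|B\|_2>1$, so that $r\ge\ln2$. The type costs $O(mr)$. The content of Type 2 has expected cost at most $2N_0^2e^{-m/16}N\kappa\le1$, because $m\ge100\kappa$.

In Type 1, the sampler sizes, nodes, weights, and labels cost $O(\kappa r)$ under uniform codes. An entry in row $j$ of $U_a^TK_a\Gamma_aX$ is a centered Gaussian with variance at most $\sigma_j^2$. Here $\sigma_j$ is the $j$-th singular value of $K_a$, taken to be zero beyond the rank. The floor $\xi$ of this entry satisfies $\mathbb E|\xi|\le1+\sigma_j$.

Code $\xi$ with probabilities proportional to $e^{-|\xi|/(1+\sigma_j)}$. The normalizing sum is at most $3(1+\sigma_j)$, so the expected cost is at most $3+\ln(1+\sigma_j^2)$. Costs are nonnegative, so charging them only when $X$ is regular cannot increase their mean. The floors therefore cost at most

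$$m\sum_{a=1}^2\big(3k_{a+1}+\ell(K_a)\big)\lesssim mr$$

in expectation. Average over $(A,A_0)$ and apply Lemma 1. □

### D. Candidates With the Same Hint

Define

$$R=R(A,A_0,X)=r+\frac1m\big(\|E_1X\|_F^2+\|E_2X\|_F^2\big),$$

with $E_1=E_2=0$ when $\|B\|_2\le1$. Since $X$ is independent of $(A,A_0)$, Lemmas 1 and 2 give $\mathbb ER\lesssim g$.

**Lemma 4.** Fix $A_0$ and $X$. If $A,A'\in\mathcal F$ have the same hint, then $\Delta=A-A'$ satisfies

$$\|\Delta\|_F^2\lesssim\frac1m\|\Delta X\|_F^2+R+R', \tag{13}$$

where primes mark the objects associated with $A'$.

*Proof.* Note that $\Delta=B-B'$. In Type 0, we have $\|B\|_F^2\le2r$ and $\|B'\|_F^2\le2r'$. In Type 2, we have $\Delta=0$. It remains to treat Type 1. There the samplers and their labels agree, $K_a=K'_a$, and equality of the floors gives

$$\|K_a(\Gamma_a-\Gamma'_a)X\|_F^2\le k_{a+1}m\lesssim mr. \tag{14}$$

We first bound the sampled columns of $\Delta$. For $a=1,2$, subtract $B'=B'S_a\Gamma'_a+E'_a$ from $B=BS_a\Gamma_a+E_a$. Using $B'S_a=\Gamma_{a+1}'^TK_a$, we obtain

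$$\Delta S_a\Gamma_aX=\Delta X-\Gamma_{a+1}'^TK_a(\Gamma_a-\Gamma'_a)X-E_aX+E'_aX. \tag{15}$$

The maps $\pi_A$ and $\pi_{A'}$ agree on the sampled nodes. Therefore row $i$ of $\Delta S_a$ equals $d_{vv'}S_a$ with $v=\pi_A(i)$ and $v'=\pi_{A'}(i)$. Applying (12) to every row, followed by (14) and (15), gives

$$\|\Delta S_a\Gamma_a\|_F^2\le\frac2m\|\Delta S_a\Gamma_aX\|_F^2\lesssim\frac1m\|\Delta X\|_F^2+R+R'. \tag{16}$$

Exchanging $A$ and $A'$ gives the same bound for $\|\Delta S_a\Gamma'_a\|_F^2$.

We now pass to the whole matrix. Put $Q=S_1\Gamma_1$ and $Q'=S_2\Gamma'_2$. Then $B(\mathbf I-Q)=E_1$ and $(\mathbf I-Q')^TB'=E_2'^T$, so

$$(\mathbf I-Q')^T\Delta(\mathbf I-Q)=(\mathbf I-Q')^TE_1-E_2'^T(\mathbf I-Q). \tag{17}$$

Two terms in the expansion of (17) vanish. First,

$$Q'^T\Delta Q=\Gamma_2'^T(K_1-K'_1)\Gamma_1=0.$$

Second, by Lemma 2(i),

$$E_2'^TQ=(B'S_1-\Gamma_2'^TK'_1)\Gamma_1=0.$$

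Since $\Delta$ is symmetric, (17) becomes

$$\Delta=\Delta Q+(\Delta Q')^T+E_1-\Gamma_2'^TS_2^TE_1-E_2'^T.$$

The first two terms are bounded by (16) and its primed version. The last three are bounded by Lemma 2(ii). □

### E. Completion of the Proof

Let $\mathcal T=(D_0,\dots,D_m,A_0,\Xi)$, and draw $A'$ from the posterior given $\mathcal T$ using fresh randomness. Then $(A',\mathcal T)$ has the same law as $(A,\mathcal T)$. In particular, $A'$ has the same hint as $A$ almost surely, and $\mathbb ER'=\mathbb ER\lesssim g$.

Further conditioning cannot increase the mean squared error. For $j=1,\dots,m$, this gives

$$\mathbb E\|(A-A')x_j\|_2^2=2\,\mathbb E\|Ax_j-\mathbb E[Ax_j\mid\mathcal T]\|_2^2\le2\,\mathbb E\|Ax_j-\mathbb E[Ax_j\mid D_j]\|_2^2.$$

The right side equals $\mathbb E\|(A-A_0)x_0\|_2^2$, which is at most $8g$ by Lemma 1. Taking expectations in (13),

$$2\,\mathbb E\|A-\mathbb E[A\mid\mathcal T]\|_F^2=\mathbb E\|A-A'\|_F^2\lesssim g.$$

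Mutual information is at most the mean divergence from any fixed output distribution. Given $\mathcal T$, use the unit-variance Gaussian centered at $\sqrt m\,\mathbb E[A\mid\mathcal T]$. Then

$$I(A;Y_m\mid\mathcal T)\le\frac m2\,\mathbb E\|A-\mathbb E[A\mid\mathcal T]\|_F^2\lesssim mg.$$

Finally, $A_0$ is generated from $D_0$ and independent randomness, so conditioning on it does not change $I(A;Y_m\mid D_0,\dots,D_m)$. The chain rule and Lemma 3 give

$$I(A;Y_m\mid D_0,\dots,D_m)\le\mathrm{Ent}(\Xi\mid A_0)+I(A;Y_m\mid\mathcal T)\le C_1mg+2e^{-m}.\qquad\square$$

## Appendix C: Proof of Theorem 2

*Lower bound.* Suppose $A$ is uniform on $J\ge2$ candidates and is recovered with probability at least $0.9$. The binary entropy of $0.9$ is less than $0.33$, so Fano's inequality gives

$$I(A;\text{data})\ge0.9\ln J-0.33\ge0.4\ln J. \tag{18}$$

Take a ball attaining (2), with $J$ members and squared radius $t$. The divergence of the data under any member from the data under the center is at most $Mt/(2\nu^2)$. Hence $Mt/(2\nu^2)\ge0.4\ln J$, which gives $M\ge0.8\nu^2\lambda$.

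*Upper bound.* Let $\mu$ be any prior and $p_A$ the density of $Y_s$ given $A$. For nonnegative $a_i$, we have $\ln(1+\sum a_i)\le2\sum\sqrt{a_i}$. Therefore

$$\begin{aligned}\mathrm{Ent}(A\mid Y_s)&=\mathbb E\ln\Big(1+\sum_{A'\ne A}\frac{\mu(A')p_{A'}(Y_s)}{\mu(A)p_A(Y_s)}\Big)\\&\le2\sum_A\sum_{A'\ne A}\sqrt{\mu(A)\mu(A')}\,e^{-s\|A-A'\|_F^2/8}\\&\le2\max_A\sum_{A'\ne A}e^{-s\|A-A'\|_F^2/8},\end{aligned}$$

where the last step uses the arithmetic–geometric mean inequality.

Order the candidates by distance from $A$, with $A$ first. By (2), the $j$-th has squared distance at least $(\ln j)/\lambda$. For $s\ge16\lambda$, it follows that

$$\mathrm{Ent}(A\mid Y_s)\le2\sum_{j\ge2}j^{-s/(8\lambda)}\le6\cdot2^{-s/(8\lambda)}.$$

Apply Theorem 1 with $\delta/4$ in place of $\delta$. At the stated sample size, $\mathrm{Ent}(A\mid D^M)\le\delta/2$ for every prior. Every probability vector $p$ satisfies $1-\max p\le-\ln\max p\le\mathrm{Ent}(p)$, so the Bayes error is at most $\delta/2$ for every prior. The minimax theorem for finitely many hypotheses gives a possibly randomized estimator with error at most $\delta$ at every $A$. Taking $\delta=0.1$ proves (6), since then $u\lesssim\ln(N\kappa)\lesssim\kappa$.

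For an orbit, (7) is the Bayes rule under the uniform prior. The model is invariant under simultaneous permutations of the coordinates of $x_j$ and $z_j$. Hence this rule has the same error at every $A$. □

## Appendix D: Proof of Proposition 2

Put $\eta=\nu/(50\sqrt M)$. Condition (8) implies $\eta\le\beta/4$. The set $\{h'(L):h'\in\mathcal H\}$ lies in a ball of radius $\Lambda$ in a space of dimension at most $T$. It therefore contains an $\eta$-net $\mathcal S$ in Frobenius norm with $|\mathcal S|\le(1+2\Lambda/\eta)^T$.

For each $H'\in\mathcal S$, the estimator runs (7) on the first $\lceil M/2\rceil$ pairs and obtains a candidate $(H',\sigma)$. It returns the permutation of the candidate with the smallest squared residual on the remaining $M'=\lfloor M/2\rfloor$ pairs.

Choose $\widetilde H\in\mathcal S$ within $\eta$ of $H$. By Pinsker's inequality, the data under $H^\pi$ and under $\widetilde H^\pi$ are within $\sqrt M\eta/(2\nu)=0.01$ in total variation. We analyze the estimator under $\widetilde H^\pi$.

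If $L^\sigma=L$, then $\sigma$ fixes both $H$ and $\widetilde H$. Otherwise $\|H^\sigma-H\|_F\ge\beta\ge4\eta$, and so

$$\|\widetilde H^\sigma-\widetilde H\|_F\ge\tfrac12\|H^\sigma-H\|_F>0.$$

Thus $L$, $H$, and $\widetilde H$ have the same automorphisms, and $\lambda(\mathcal O(\widetilde H))\le4\lambda(\mathcal O(H))$. By Theorem 2, the candidate for $\widetilde H$ is correct with probability at least $0.95$.

Any candidate $(H',\sigma)$ with $L^\sigma\ne L^\pi$ satisfies $\|H'^\sigma-\widetilde H^\pi\|_F\ge\beta/2$. By (3), the probability that it fits the remaining pairs at least as well as $\widetilde H^\pi$ is at most $(1+\beta^2/(16\nu^2))^{-M'/2}$. Under (8), the sum of these probabilities over $\mathcal S$ is at most $0.04$. The total error is at most $0.01+0.05+0.04=0.1$.

For the converse, $L^\pi$ and $h$ determine $H^\pi$, so the lower bound of Theorem 2 applies. Moreover, when $L^\sigma\ne L$, the data under $H$ and under $h'(L)^\sigma$ must have total variation distance at least $0.8$. Pinsker's inequality gives $M\|H-h'(L)^\sigma\|_F^2\ge2\nu^2$. Take the infimum over $h'$ and $\sigma$. □

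## Appendix E: Proof of Proposition 3

Both graphs have $N!/2$ distinct relabelings. Under the uniform prior, (18) requires the data to carry at least $cN\ln N$ nats.

For the path, each row of $A$ has squared norm at most $6$. The Gaussian capacity bound gives $I(A;D^M)\le\frac{MN}2\ln(1+6/\nu^2)$, which proves i.

For the complement, the outputs are i.i.d. $\mathcal N(0,\Sigma_A)$ given $A$, with $\Sigma_A=A^2+\nu^2\mathbf I$. Every candidate annihilates the all-ones vector and has eigenvalues in $[N-4,N]$ on its orthogonal complement. For any two candidates, the eigenvalues $\tau_i$ of $\Sigma_{A'}^{-1}\Sigma_A$ therefore lie in $[(1-4/N)^2,(1-4/N)^{-2}]$. The divergence per output is

$$\frac12\sum_{i=1}^N(\tau_i-1-\ln\tau_i)\lesssim\frac1N.$$

Hence $I(A;z_1,\dots,z_M)\lesssim M/N$, which proves ii. □
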